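# Stable Inversion of Piecewise Affine Systems without Mode Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedforward control of a non-minimum phase system requires a bounded trajectory of its unstable inverse. For discrete-time piecewise affine (PWA) systems, the method of Spiegel et al. requires one similarity transform that separates the stable and unstable modes of all locations, and switching that depends on only one of the two groups. This article determines exactly when stable inversion is well posed, meaning that every bounded reference and bounded state offset yield one bounded trajectory, with Lipschitz dependence. For square systems with bounded coefficients and boundedly many switching hyperplanes, three conditions are necessary and sufficient: the model is continuous, it is uniformly hyperbolic under arbitrary switching along the segments joining the matrices of adjacent cells, and a map involving a single time step is injective. The first two conditions alone give existence. No decoupling, relative degree, or small gain is assumed, and switching may depend on all states and inputs. For time-invariant models without discontinuities, uniqueness for all data implies existence, and the second condition has a finite certificate whenever it holds. A fixed well-posed time-invariant model can be inverted over $K$ samples to relative accuracy $\varepsilon$ in $O(K\log(1/\varepsilon))$ arithmetic operations.

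## I. Introduction

This article gives necessary and sufficient conditions for the stable inversion of a square, discrete-time piecewise affine (PWA) model to be well posed. The introduction recalls the problem, reviews the known results and their limits, and lists the contributions.

A PWA model divides its state-input space into polyhedra and applies different affine dynamics in each. Dead zones, saturation, and one-sided springs all lead to such models. Feedforward control asks for an input whose output equals a given reference. If the model is non-minimum phase (NMP), running its inverse forward generally produces an unbounded input. Stable inversion [2] looks instead for a solution that is bounded on the whole time axis.

For smooth models, the standard construction is a Picard iteration around a hyperbolic linear model [2], [3]. It needs the nonlinear remainder to have small gain. Another approach splits the inverse into parts that are convergent in forward and in backward time [4].

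The closest prior work is that of Spiegel, Strijbosch, de Rozario, Oomen, and Barton [1], who introduced stable inversion for PWA systems. Their Theorems 3 and 4 first propagate the modes that drive the switching and then solve a linear equation for the other modes. This approach has three limitations. First, one constant transform must decouple the stable and unstable modes in every location, and switching may depend on only one group. If the inverse is continuous, its Jacobian is then block diagonal, so the two groups cannot interact at all. Second, an explicit inverse is required. It is derived for single-input systems with state-based switching and a common relative degree of at most two. Multiple inputs, input-based switching, and location-dependent relative degree are left open. Third, no necessary condition is given.

Exact criteria exist in neighboring settings. Slyusarchuk [5] characterizes invertibility of scalar first-order difference operators on bounded sequences. Holden [6] gives a P-matrix criterion for otherwise linear models with occasionally binding constraints, among solutions that leave the constraint after a finite time and return to a given steady state. It is the counterpart of the determinant condition in Section III. PWA bijections in finite dimensions are treated in [7], [8]. These results do not cover vector PWA systems that may switch forever.

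For square PWA systems with bounded coefficients and boundedly many switching hyperplanes, this article contributes

- **(C1)** existence of a stable inverse under continuity and a hyperbolicity condition, with an extension to discontinuous cascades (Theorem 2, Corollary 2.1),
- **(C2)** a necessary and sufficient condition for well-posedness with respect to references and state offsets (Theorem 3),
- **(C3)** for continuous time-invariant models, a finite certificate for the hyperbolicity condition and a proof that uniqueness for all data implies existence (Theorem 4), and
- **(C4)** an iteration that converges globally for every well-posed system, with cost linear in the horizon for a fixed time-invariant one (Theorem 5).

The main difficulty is to identify which matrices must be hyperbolic. The matrices of the cells are too few (Example 1). Their convex hull, which a mean value argument would use, is too large (Example 3). The correct set lies in between, and a topological argument takes the place of the mean value argument. It shows that any remaining failure of uniqueness is already visible in one time step (Theorem 1).

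Section II defines the problem. Section III solves it when switching is confined to a finite window. Section IV removes the window and proves (C1)–(C4). Section V gives analytical examples, and Section VI concludes.

## II. System Definition

Throughout, $|\cdot|$ is the maximum norm or its induced matrix norm. The space $\ell^\infty$ of bounded sequences $\mathbb Z\to\mathbb R^n$ carries the supremum norm $\|\cdot\|$. Integer intervals are written $[\![a,b]\!]$, and $1_W$ sets a sequence to zero outside $W\subseteq\mathbb Z$.

**Definition 1** (PWA System). A square PWA system is

$$
\begin{aligned}
x_{k+1}&=A_{q,k}x_k+B_{q,k}u_k+F_{q,k}+d_k\\
y_k&=C_{q,k}x_k+D_{q,k}u_k+G_{q,k}
\end{aligned}
\qquad\text{for } z_k=(x_k,u_k)\in Q_{q,k}\subseteq\mathbb R^n,
\tag{1}
$$

where $u$ and $y$ have equal dimension and $d$ is a known state offset. The *cells* $Q_{q,k}$ are the components of the complement of at most $n_P$ distinct hyperplanes, with $n_P$ independent of $k$. Let $g_k(z)$ denote the stacked right-hand sides without $d_k$. Its linear part on $Q_{q,k}$ is the *cell matrix*

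$$
M_{q,k}=\begin{bmatrix}A_{q,k}&B_{q,k}\\ C_{q,k}&D_{q,k}\end{bmatrix}.
$$

For some constant $m$, $|M_{q,k}|\le m$ and $|g_k(z)|\le m(1+|z|)$ for all $q,k,z$. The values of $g_k$ on the hyperplanes are otherwise arbitrary.

Put $E=\operatorname{diag}(I,0)$ and $w_k=(d_k,-r_k)$. A trajectory of (1) tracks the reference $r$ exactly when

$$
(Tz)_k:=Ez_{k+1}-g_k(z_k)=w_k\qquad\text{for all }k\in\mathbb Z. \tag{2}
$$

The proofs use nothing about $E$ except $|E|\le1$. They therefore also apply, with $E=I$, to an explicit inverse such as those of [1], with the reference absorbed into $g_k$.

**Definition 2** (Well-Posedness). A *stable inverse* for $w\in\ell^\infty$ is a solution $z\in\ell^\infty$ of (2). The system is *well posed* if $T:\ell^\infty\to\ell^\infty$ is bijective and $T^{-1}$ is Lipschitz.

**Definition 3** (Skeleton). Two cells are *adjacent* if their closures share a point that lies on exactly one hyperplane. The *skeleton* $\mathcal S_k$ consists of the cell matrices at time $k$ and the line segments joining the matrices of adjacent cells. A *selection* is a sequence $M=(M_k)$ with $M_k\in\mathcal S_k$. It is *pure* if every $M_k$ is a cell matrix. Each selection defines an operator on $\ell^\infty$ by

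$$
(L_Mv)_k=Ev_{k+1}-M_kv_k .
$$

Each $\mathcal S_k$ is compact. It is also path connected, because a generic segment between two cells crosses one hyperplane at a time.

The first two conditions of interest are:

- **(B1)** Every $g_k$ is continuous.
- **(B2)** There is $\kappa>0$ such that, for every selection $M$, $L_M$ is invertible and $\|L_M^{-1}\|\le\kappa$.

For a linear time-invariant system, (B2) says that no invariant zero lies on the unit circle. In general it is a uniform hyperbolicity condition in which the stable and unstable subspaces may depend on the entire selection.

Under (B1), near a point lying on exactly one hyperplane $\nu^Tz=\beta$,

$$
g_k(z)=\text{affine}(z)+b\max(\nu^Tz-\beta,0) \tag{3}
$$

for some vector $b$. Thus adjacent cell matrices differ by a matrix of rank at most one.

## III. Finite-Window Inversion of PWA Systems

### A. Preliminary Lemmas

The first lemma is a standard exponential weighting argument. Given $\kappa$, define

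$$
\rho=\frac{2\kappa}{2\kappa+1},\qquad \|h\|_j=\sup_k\rho^{|k-j|}|h_k| .
$$

**Lemma 1** (Exponential Locality). *Suppose $\|v\|\le\kappa\|L_Mv\|$ for all finitely supported $v$. Then the same holds for all $v\in\ell^\infty$, and $|v_j|\le2\kappa\|L_Mv\|_j$ for every $j$.*

*Proof.* By continuity the hypothesis extends to sequences that tend to zero. Let $\rho\le\lambda<1$ and $\omega_k=\lambda^{|k-j|}$. Then

$$
(L_M(\omega v))_k=\omega_k(L_Mv)_k+(\omega_{k+1}-\omega_k)Ev_{k+1},
$$

and $|\omega_{k+1}-\omega_k|\le(\lambda^{-1}-1)\omega_{k+1}$. Applying the hypothesis to $\omega v$ gives

$$
\big(1-\kappa(\lambda^{-1}-1)\big)\|\omega v\|\le\kappa\|\omega L_Mv\| .
$$

Since $|v_j|\le\|\omega v\|$, the two claims follow by letting $\lambda\to1$ and by taking $\lambda=\rho$. ∎

The second lemma is in substance classical [7], [8]. A proof is included to supply the exact form needed.

**Lemma 2** (Coherently Oriented Maps). *Let $\Gamma:\mathbb R^d\to\mathbb R^d$ be continuous and affine on each cell of a finite hyperplane arrangement. Suppose its Jacobians $J_1,\dots,J_s$ all have positive determinant.*

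*(a) For all $\zeta,\eta$ there is $\zeta'$ with $\Gamma(\zeta')=\Gamma(\zeta)+\eta$ and $\zeta'-\zeta\in\mathcal K:=\operatorname{conv}\{J_i^{-1}\eta\}$.*

*(b) $\Gamma$ is proper, and it is injective if and only if its Brouwer degree is $1$.*

*(c) If $\Gamma$ is locally injective outside a finite union $Z$ of affine subspaces of codimension at least $3$, then it is injective.*

*Proof.* On each closed cell, $\Gamma$ agrees with an invertible affine map. Hence $\Gamma$ is proper and has finite fibers. Call a value *generic* if it is not the image of a point on a hyperplane. Generic values are dense, and the degree at a generic value counts its preimages.

Let $U$ be a small open ball around $\zeta$ whose closure contains no other preimage of $\Gamma(\zeta)$. The degree of $\Gamma$ on $U$ is constant for values near $\Gamma(\zeta)$. It is positive, because $\Gamma(U)$ contains generic values arbitrarily near $\Gamma(\zeta)$. Thus $\Gamma$ is open.

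(a) The set of $t\in[0,1]$ for which $\Gamma(\zeta)+t\eta$ has a preimage $\zeta'\in\zeta+t\mathcal K$ is closed and contains $0$. Suppose its maximum $t$ is below $1$. For small $\tau>0$, openness gives a preimage $\zeta''$ of $\Gamma(\zeta')+\tau\eta$ so close to $\zeta'$ that one closed cell contains both. Then $\zeta''-\zeta'\in\tau\mathcal K$, so $\zeta''\in\zeta+(t+\tau)\mathcal K$, a contradiction.

(b) If some value has two preimages, then by openness so does a generic value, and the degree is at least $2$. If $\Gamma$ is injective, then by (a) every generic value has exactly one preimage.

(c) Both $\Gamma(Z)$ and its preimage are finite unions of polyhedra of codimension at least $3$. Hence $Y=\mathbb R^d\setminus\Gamma(Z)$ is simply connected and $\Gamma^{-1}(Y)$ is connected. The restriction $\Gamma^{-1}(Y)\to Y$ is a proper local homeomorphism, so it is a covering and therefore a bijection. As $Y$ contains a generic value, the degree is $1$. ∎

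### B. Existence on a Window

Fix any pure selection $M^\circ$, called *nominal*, and write $L^\circ=L_{M^\circ}$. Suppose $L^\circ$ is invertible, and put

$$
\mathcal G=(L^\circ)^{-1},\qquad \phi_k(z)=g_k(z)-M_k^\circ z .
$$

For a sequence $z$, let $\phi(z)=(\phi_k(z_k))_k$. For a finite window $W\subset\mathbb Z$, the operator

$$
T_Wz=L^\circ z-1_W\phi(z)
$$

uses the true dynamics in $W$ and the nominal linear dynamics elsewhere.

Let $\mathcal G_{WW}$ be the block of $\mathcal G$ with rows and columns in $W$. Define a map on $(\mathbb R^n)^W$ by

$$
\Gamma_W(\zeta)=\zeta-\mathcal G_{WW}\phi(\zeta).
$$

Then $(\mathcal GT_Wz)|_W=\Gamma_W(z|_W)$. Restriction to $W$ is a bijection between the solutions of

$$
T_Wz=w\qquad\text{and}\qquad\Gamma_W(\zeta)=(\mathcal Gw)|_W , \tag{4}
$$

with inverse $\zeta\mapsto\mathcal G(w+1_W\phi(\zeta))$.

For a selection $M$, let $M^W$ equal $M$ in $W$ and $M^\circ$ elsewhere, and set

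$$
J_M=I-\mathcal G_{WW}\operatorname{diag}_{k\in W}(M_k-M_k^\circ).
$$

The cells of $\Gamma_W$ are products of cells, and its Jacobians are the $J_M$ with $M$ pure. With respect to $W$ and its complement, $\mathcal GL_{M^W}$ is block triangular with diagonal blocks $J_M$ and $I$. So $L_{M^W}$ is invertible exactly when $J_M$ is, and then

$$
(L_{M^W}^{-1}h)|_W=J_M^{-1}\big((\mathcal Gh)|_W\big). \tag{5}
$$

**Lemma 3** (Window Solutions). *Under (B1)–(B2), $\det J_M>0$ for every selection $M$. For every $\zeta$ and every $h\in\ell^\infty$ there is $\zeta'$ with*

$$
\Gamma_W(\zeta')=\Gamma_W(\zeta)+(\mathcal Gh)|_W,\qquad
\zeta'-\zeta\in\operatorname{conv}\{(L_{M^W}^{-1}h)|_W: M\text{ pure}\}.
$$

*In particular, $|\zeta_j'-\zeta_j|\le\min\{\kappa\|h\|,\,2\kappa\|h\|_j\}$ for $j\in W$.*

*Proof.* By (B2), $\det J_M$ does not vanish on the connected set $\prod_{k\in W}\mathcal S_k$, and it equals $1$ at $M^\circ$. Now apply Lemma 2(a), equation (5), and Lemma 1. ∎

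### C. Uniqueness on a Window

The last condition concerns windows of length one.

- **(B3)** For every $k$, the map $\Gamma_{\{k\}}(z)=z-\mathcal G_{kk}\phi_k(z)$ is injective on $\mathbb R^n$.

**Theorem 1** (One Step Decides Every Window). *Under (B1)–(B3), $\Gamma_W$ is bijective for every finite $W$.*

*Proof.* Surjectivity follows from Lemmas 3 and 2(a). By Lemma 2(c), it suffices to prove local injectivity outside a set of codimension $3$. If one component of $\zeta$ lies on two hyperplanes and another component lies on a hyperplane, then $\zeta$ belongs to such a set. Two cases remain.

*Case 1: every $\zeta_k$ lies on at most one hyperplane.* Let $a,a'$ be near $\zeta$. By (3), $g_k(a_k')-g_k(a_k)=M_k(a_k'-a_k)$ for some $M_k\in\mathcal S_k$. Hence $\Gamma_W(a')-\Gamma_W(a)=J_M(a'-a)$, and $J_M$ is nonsingular.

*Case 2: for some $k$, every $\zeta_j$ with $j\ne k$ lies inside a cell.* For each such $j$, choose a path $M_j(t)$, $t\in[0,1]$, in $\mathcal S_j$ from $M_j^\circ$ to the matrix of that cell. Obtain $\Gamma^t$ from $\Gamma_W$ by keeping $\phi_k$ and replacing every other $\phi_j$ by the linear map $M_j(t)-M_j^\circ$.

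The Jacobians of $\Gamma^t$ have the form $J_M$, so their determinants are positive. The finitely many affine pieces of $\Gamma^t$ are invertible and continuous in $t$. Therefore $|\Gamma^t(a)|\to\infty$ as $|a|\to\infty$, uniformly in $t$, and the degree does not depend on $t$.

At $t=0$,

$$
\Gamma^0(a)_k=\Gamma_{\{k\}}(a_k),\qquad \Gamma^0(a)_j=a_j-\mathcal G_{jk}\phi_k(a_k)\quad(j\ne k).
$$

This map is injective by (B3). By Lemma 2(b), so is $\Gamma^1$. Near $\zeta$, the maps $\Gamma_W$ and $\Gamma^1$ differ by a constant, which completes the proof. ∎

Often (B3) need not be checked. Part (b) below is a case of a theorem of Kuhn and Löwen [7].

**Lemma 4** (Automatic Cases). *Under (B1)–(B2), $\Gamma_{\{k\}}$ is injective if either*

*(a) $\operatorname{rank}\mathcal G_{kk}\le1$, or*

*(b) no three hyperplanes at time $k$ contain a common affine subspace of codimension $2$.*

*Proof.* (a) Let the range of $\mathcal G_{kk}$ lie in the span of $e\ne0$. Two points with equal images differ by a multiple of $e$. Each Jacobian has the form $J=I-ec^T$, so $Je=(\det J)e$. Thus the map is strictly increasing along every line parallel to $e$.

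(b) Outside a set of codimension $3$, a point lies on at most two hyperplanes. Near it, continuity gives

$$
\Gamma_{\{k\}}(z)=Jz+c+\sum_{i=1}^2b_i\max(\nu_i^Tz-\beta_i,0),
$$

where some $b_i$ may vanish. Differences are therefore multiplied by $J+t_1b_1\nu_1^T+t_2b_2\nu_2^T$ for some $t_i\in[0,1]$. Its determinant is affine in each $t_i$ and positive at the four corners, so it is positive. Lemma 2(c) applies. ∎

**Remark 1** (Meaning of the One-Step Test). Let $E=I$, and let $M^\circ$ be constant with stable and unstable spectral projections $\Pi^s,\Pi^u$ and unstable part $M_u^\circ$. Then $\mathcal G_{kk}=-(M_u^\circ)^{-1}\Pi^u$, and

$$
\Gamma_{\{k\}}(z)=\Pi^sz+(M_u^\circ)^{-1}\Pi^ug_k(z).
$$

So (B3) says that a state is determined by its own stable part and the unstable part of its successor. By Lemma 4(a), this follows from (B1)–(B2) when there is only one unstable mode.

## IV. Stable Inversion of PWA Systems

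### A. Exact Stable Inversion

**Theorem 2** (Existence without Decoupling). *Assume (B1)–(B2). For all $z,h\in\ell^\infty$ there is $z'\in\ell^\infty$ with $Tz'=Tz+h$ and*

$$
\|z'-z\|\le\kappa\|h\|,\qquad |z_j'-z_j|\le2\kappa\|h\|_j\quad\text{for all }j. \tag{6}
$$

*Consequently, every $w\in\ell^\infty$ has a stable inverse. If $w_k+g_k(0)\to0$ as $k\to\pm\infty$, it has one that tends to zero in both directions.*

*Proof.* Let $W=[\![-N,N]\!]$. Lemma 3 and (4) give $z^N$ with $T_Wz^N=T_Wz+h$ that satisfies both bounds of (6) at all times in $W$. A diagonal subsequence converges pointwise to some $z'$ satisfying (6). For fixed $k$ and $N\ge|k|$, we have $(Tz^N)_k=(Tz)_k+h_k$. By (B1), this identity passes to the limit.

For the last two claims, take $z=0$ and $h_k=w_k+g_k(0)$. If $h$ tends to zero, then $\|h\|_j\to0$ as $j\to\pm\infty$. ∎

Because arbitrary time variation is allowed, discontinuous switching can be handled when an autonomous subsystem drives it.

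**Corollary 2.1** (Discontinuous Cascades). *Suppose that (2), with $w$ absorbed, splits as*

$$
E'\xi_{k+1}=g_k'(\xi_k),\qquad E''\chi_{k+1}=g_k''(\xi_k,\chi_k),
$$

*with no continuity in $\xi$ assumed. Let $\xi$ be a bounded solution of the first equation. If the maps $g_k''(\xi_k,\cdot)$ form a PWA system satisfying (B1)–(B2), then the second equation has a bounded solution. It can be chosen to tend to zero if $g_k''(\xi_k,0)$ does.*

*Proof.* Apply Theorem 2 to these maps. ∎

**Remark 2** (Relation to [1]). In Theorems 3 and 4 of [1], $\xi$ is the group of modes that drives the switching. Given $\xi$, the other group obeys a linear equation. If its coefficients are bounded and it is uniformly exponentially stable in its direction of propagation, which is the role of assumption (A9) there, it satisfies (B1)–(B2). Corollary 2.1 then recovers both theorems whenever the first propagation has a decaying solution. Example 5 shows that this proviso is also needed in [1]. In the corollary, the second subsystem may in addition have coupled stable and unstable modes and switch on all of them.

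The main result assumes nothing beyond Definition 1, not even continuity.

**Theorem 3** (Characterization of Well-Posed Stable Inversion). *A system as in Definition 1 is well posed if and only if (B1)–(B3) hold. In that case, (6) holds for all $z,z'\in\ell^\infty$ with $h=Tz'-Tz$, and the least Lipschitz constant of $T^{-1}$ equals the least $\kappa$ in (B2).*

In particular, given (B1)–(B2), condition (B3) does not depend on the nominal selection.

*Proof.* **Sufficiency.** By Theorem 2, only injectivity remains. Suppose $Tz=Tz'$, and let $W=[\![-N,N]\!]$. The sequence $h=T_Wz'-T_Wz$ vanishes in $W$ and has norm at most $(1+m)\|z'-z\|$. By Theorem 1, $z'|_W$ is the point that Lemma 3 associates with $z|_W$ and $h$. Hence, for $j\in W$,

$$
|z_j'-z_j|\le2\kappa(1+m)\|z'-z\|\,\rho^{N+1-|j|}.
$$

Letting $N\to\infty$ gives $z'=z$. By (6), $T^{-1}$ is $\kappa$-Lipschitz.

**Necessity.** Let $T$ be bijective with $\kappa$-Lipschitz inverse.

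*Step 1: one pure selection is invertible.* The points of the unit ball within distance $\delta$ of $n_P$ hyperplanes have volume $O(\delta)$, uniformly over the hyperplanes. So there are $\delta>0$ and points $c_k$ with $|c_k|\le1$ whose $\delta$-balls each lie in a cell at time $k$. Let $\hat M$ be the corresponding pure selection, and $\hat L=L_{\hat M}$. Then

$$
T(c+v)=Tc+\hat Lv\qquad\text{for }\|v\|<\delta .
$$

Thus $\hat L$ is injective. It is also surjective, because $T^{-1}(Tc+h)$ lies within $\delta$ of $c$ whenever $\kappa\|h\|<\delta$.

*Step 2: (B1) holds.* Fix $j\in\mathbb Z$ and $a\in\mathbb R^n$. Let $z$ equal $a$ at time $j$ and $c$ elsewhere. For $\eta\in\mathbb R^n$, let $e_j\eta$ equal $\eta$ at time $j$ and zero elsewhere, and put

$$
z(\eta)=T^{-1}(Tz+\hat Le_j\eta).
$$

For small $\eta$, each $z_k(\eta)$ with $k\ne j$ stays in the cell of $c_k$.

Suppose $z_j(\eta)=z_j(\eta')$ for two small vectors. Then $Tz(\eta)-Tz(\eta')=\hat L(z(\eta)-z(\eta'))$. Since $\hat L$ is injective, $z(\eta)-z(\eta')=e_j(\eta-\eta')$, and the $j$th component gives $\eta=\eta'$.

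So $\eta\mapsto z_j(\eta)$ is continuous and injective near $0$. By invariance of domain, it is a homeomorphism onto a neighborhood of $a$. Moreover,

$$
g_j(z_j(\eta))=Ez_{j+1}(\eta)-(Tz+\hat Le_j\eta)_j
$$

is continuous in $\eta$. Therefore $g_j$ is continuous at $a$.

*Step 3: (B2) holds.* Let $M$ be a selection and let $v$ be finitely supported. We construct $\epsilon>0$ and $z\in\ell^\infty$ with

$$
T(z+\epsilon v)-Tz=\epsilon L_Mv. \tag{7}
$$

If $v_k=0$, take $z_k=0$. Otherwise, if $M_k$ is a cell matrix, take $z_k$ in that cell. In the remaining case, $M_k=tM_{p,k}+(1-t)M_{q,k}$ for adjacent cells $p,q$. Choose a common boundary point $a_k$ on exactly one hyperplane. Label the cells so that $v_k$ points into $p$ or along the hyperplane, and take $z_k=a_k-\epsilon(1-t)v_k$. For small $\epsilon$, the points $z_k$ and $z_k+\epsilon v_k$ lie in the closures of $q$ and $p$, respectively. In every case $g_k(z_k+\epsilon v_k)-g_k(z_k)=\epsilon M_kv_k$, which is (7).

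Equation (7) gives $\|v\|\le\kappa\|L_Mv\|$. By Lemma 1, this holds for all $v\in\ell^\infty$.

If $M=\hat M$ outside a finite set, then $L_M$ is an injective finite-rank perturbation of $\hat L$, so it is invertible. For general $M$ and $h$, replace $M$ by $\hat M$ outside $[\![-N,N]\!]$ and solve the resulting equation with right-hand side $h$. The solutions are bounded by $\kappa\|h\|$, and a pointwise subsequential limit solves $L_Mv=h$. This proves (B2) with the same $\kappa$.

*Step 4: (B3) holds.* Suppose $\Gamma_{\{k\}}$ is not injective. By Lemmas 3 and 2(c), it fails to be locally injective at some point $a$. Choose distinct points $a+p$ and $a+p'$ with equal images, inside a ball around $a$ that meets only hyperplanes through $a$. On that ball, $\phi_k(a+\cdot)-\phi_k(a)$ is positively homogeneous.

Let $f=e_k(\phi_k(a+p')-\phi_k(a+p))$ and $v=\mathcal Gf$. Equality of the images means $v_k=p'-p\ne0$. By Lemma 1, $|v_j|\le2\kappa\|f\|\rho^{|j-k|}$.

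Let $W=[\![k-N,k+N]\!]$. Take $z_k=a+\epsilon p$, take $z_j$ in a cell with matrix $M_j^\circ$ for the other $j\in W$, and take $z_j=0$ outside $W$. For small $\epsilon$,

$$
T(z+\epsilon1_Wv)-Tz=\epsilon(L^\circ1_Wv-f)=-\epsilon L^\circ1_{W^c}v .
$$

The Lipschitz bound yields $|v_k|\le2\kappa^2(1+m)\|f\|\rho^{N+1}$. This is false for large $N$. ∎

### B. Time-Invariant Systems

Condition (B2) involves infinitely many selections. For time-invariant systems, it can be certified on one window using pure selections only. Define

$$
\gamma=\sup_{q,k}|M_{q,k}-M_k^\circ|,\qquad
\theta_N=\sup\big|(L_{M^W}^{-1}h)_k\big| .
$$

The second supremum runs over all $k$, with $W=[\![k-N,k+N]\!]$, all pure $M$, and all $h$ that vanish in $W$ and satisfy $\|h\|\le1$. Thus $\theta_N$ measures the influence of the exterior of a window on its center. Under (B1), each $\phi_k$ is $\gamma$-Lipschitz. If $\|L_M^{-1}\|\le\kappa$ for all pure $M$, then Lemma 1 gives

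$$
\theta_N\le2\kappa\rho^{N+1}. \tag{8}
$$

**Theorem 4** (Time-Invariant Stable Inversion). *Let $g_k=g$ be continuous, with fixed cells and a constant nominal selection. The following are equivalent.*

*(a) Condition (B2) holds.*

*(b) For every selection $M$, the only bounded solution of $L_Mv=0$ is $v=0$.*

*(c) $L^\circ$ is invertible and, for some $N$, all pure $J_M$ on $[\![-N,N]\!]$ have positive determinant and $\gamma\theta_N<1$.*

*(d) There is $\kappa$ such that, for all $z,h\in\ell^\infty$, some $z'$ satisfies $Tz'=Tz+h$ and $\|z'-z\|\le\kappa\|h\|$.*

*Moreover, if $T$ is injective, then the system is well posed.*

The linear implication (b)⇒(a) is of a known type [9], [10]. Condition (c) is modeled on the finite-volume criterion of Dobrushin and Shlosman [11].

*Proof.* (a)⇒(d) is Theorem 2.

(d)⇒(c). Fix one point in each cell. For pure $M$, let $z$ visit the corresponding points, and apply (d) to a small multiple of $h$. This shows that $L_Mv=h$ has a solution with $\|v\|\le\kappa\|h\|$.

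If $M$ and $h$ have period $p$, average $v$ over more and more shifts by multiples of $p$. A pointwise subsequential limit is a $p$-periodic solution with the same bound. So $L_M$ maps the finite-dimensional space of $p$-periodic sequences onto itself, and its inverse there has norm at most $\kappa$.

Now take any pure $M$ and finitely supported $v$, and repeat a long enough block of both periodically. This gives $\|v\|\le\kappa\|L_Mv\|$. By Lemma 1, every pure $L_M$ is injective on $\ell^\infty$, hence invertible, and (8) holds. Thus $\gamma\theta_N<1$ for large $N$, and all pure $J_M$ are nonsingular.

It remains to determine their signs. Extend $\zeta\in(\mathbb R^n)^W$ to a sequence $z$ that equals the chosen point of the nominal cell outside $W$. Apply (d) with $h=L^\circ\eta$, where $\eta$ is small and supported in $W$. Then $z'$ also stays in the nominal cell outside $W$, so $T_Wz'-T_Wz=L^\circ\eta$. Hence $\Gamma_W(z'|_W)=\Gamma_W(\zeta)+\eta$, with $z'|_W$ close to $\zeta$. Therefore $\Gamma_W$ is open.

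If two adjacent cells of $\Gamma_W$ had determinants of opposite sign, both would be mapped to the same side of the image of their common facet, contradicting openness. All the determinants therefore have the sign of $\det J_{M^\circ}=1$.

(c)⇒(b). Let $W=[\![-N,N]\!]$. Moving one $M_k$ along a skeleton segment changes $J_M$ in a direction of rank at most one. Along such a segment $J_t$, the determinant and the adjugate are affine in $t$. If the endpoint determinants are positive, then $\det J_t>0$ and

$$
J_t^{-1}=\frac{(1-t)(\det J_0)J_0^{-1}+t(\det J_1)J_1^{-1}}{(1-t)\det J_0+t\det J_1}.
$$

By induction on the number of entries in $W$ that are not cell matrices, every $J_M^{-1}$ is a convex combination of pure ones. By (5), the bound defining $\theta_N$ thus holds for all selections.

If $L_Mv=0$, then $L_{M^W}v$ vanishes in $W$ and equals $(M_k-M^\circ)v_k$ elsewhere. Hence $|v_0|\le\gamma\theta_N\|v\|$. Shifts of selections are selections, so the same bound holds for every $v_k$. This forces $v=0$.

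(b)⇒(a). Suppose there are selections $M^i$ and sequences $v^i$ with $\|v^i\|=1$ and $\|L_{M^i}v^i\|\to0$. After shifting, $|v_0^i|\ge1/2$. The skeleton is compact, so a pointwise subsequential limit contradicts (b). Hence $\|v\|\le\kappa\|L_Mv\|$ for one $\kappa$ and all $M,v$.

For $p$-periodic $M$, the operator $L_M$ is injective on $p$-periodic sequences and therefore surjective on them. Given any $M$ and $h$, repeat their restrictions to $[\![-N,N]\!]$ periodically and solve. The solutions are bounded by $\kappa\|h\|$, and a pointwise subsequential limit solves $L_Mv=h$.

Finally, let $T$ be injective. The construction of (7) uses only (B1), and it now needs only finitely many base points. It therefore works for every bounded $v$. If $L_Mv=0$, then (7) and injectivity give $v=0$. So (b) holds, hence (d), and (d) together with injectivity is well-posedness. ∎

**Remark 3** (Checking the Certificate). Here $\mathcal G$ is convolution with the Laurent coefficients of $(sE-M^\circ)^{-1}$ on $|s|=1$, and these decay geometrically. By (5), $\theta_N$ is the maximum of finitely many geometrically convergent row sums. A search over $N$ and over the number of summed terms therefore certifies (B2) in finite time whenever it holds. The search need not terminate when (B2) fails.

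### C. Practical Considerations

When switching depends on all modes, neither group can be propagated first. Enumeration over $K$ samples would involve $|Q|^K$ cell sequences, where $|Q|$ is the number of cells. Exponential locality permits enumeration on short windows instead.

Given an iterate $z$, define for each $k$

$$
z_k^+=\Big[\Gamma_W^{-1}\Big(\big(\mathcal G(w+1_{W^c}\phi(z))\big)\big|_W\Big)\Big]_k,\qquad W=[\![k-N,k+N]\!]. \tag{9}
$$

This resolves the switching exactly near $k$ and uses the old iterate elsewhere. It combines the Picard iteration of [2], [3] with the overlapping subdomains of Schwarz methods, as used for optimization in [12].

**Theorem 5** (Global Convergence and Finite Horizons). *Let the system be well posed, and let $z^*=T^{-1}w$.*

*(a) Every $z\in\ell^\infty$ satisfies $\|z^+-z^*\|\le\gamma\theta_N\|z-z^*\|$. Thus (9) converges from every starting point once $2\kappa\gamma\rho^{N+1}<1$.*

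*(b) For an interval $V$ of $K$ samples, $T_Vz^V=1_Vw$ has a unique bounded solution, and*

$$
|z_j^V-z_j^*|\le2\kappa(1+m)\|z^*\|\,\rho^{\operatorname{dist}(j,V^c)}.
$$

*(c) For a fixed time-invariant system with a constant nominal selection, and $0<\varepsilon\le1/2$, the vector $z^V|_V$ can be computed with error at most $\varepsilon\|z^V\|$ in $O(K\log(1/\varepsilon))$ arithmetic operations.*

*Proof.* (a) Since $T_Wz^*=w+1_{W^c}\phi(z^*)$, the sequence $z^*$ is a fixed point of (9). Apply Lemma 3 at $z^*|_W$ with $h=1_{W^c}(\phi(z)-\phi(z^*))$. By Theorem 1, the resulting point is the one computed in (9). Hence $|z_k^+-z_k^*|\le\theta_N\|h\|\le\gamma\theta_N\|z-z^*\|$. Now use (8).

(b) The operator $T_V$ comes from a PWA system that satisfies (B1)–(B3) with the same $\kappa$ and the same nominal selection. Also $T_Vz^*-T_Vz^V=1_{V^c}L^\circ z^*$. Apply Theorem 3 to $T_V$.

(c) Choose $N$ with $2\kappa\gamma\rho^{N+1}\le1/2$. This choice does not depend on $V$. Run (9) for the equation $T_Vz=1_Vw$, starting from zero. Each sweep halves the error, and only samples in $V$ influence the next sweep.

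Let $\phi$ now denote the nonlinearity of $T_V$. The argument of $\Gamma_W^{-1}$ in (9) equals

$$
\big(\mathcal G(1_Vw+\phi(z))\big)|_W-\mathcal G_{WW}\phi(z|_W).
$$

So one application of $\mathcal G$ serves the whole sweep. It takes one forward and one backward linear recursion, at cost $O(K)$. Each of the $K$ window equations is then solved by trying at most $|Q|^{2N+1}$ closed cells, a number independent of $K$ and $\varepsilon$. ∎

The constant in (c) is exponential in $N$, so it may be large when hyperbolicity is weak.

## V. Validation: Analytical Examples

The first three examples lie outside the scope of [1]. The last two show that (B3) and (B1) cannot be omitted.

**Example 1** (Coupled Modes). Consider the stable plant

$$
y_k=u_k-\psi(u_{k-1})+u_{k-2}
$$

with state $(u_{k-1},u_{k-2})$, where $\psi(s)=as$ for $s\ge0$ and $\psi(s)=bs$ for $s<0$. The equation $L_Mv=0$ reduces to $v_{k+1}+v_{k-1}=s_kv_k$, with $s_k$ between $a$ and $b$.

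If that interval contains a number $2\cos\omega$, then $v_k=\cos k\omega$ is a bounded solution. Otherwise, $\min(|a|,|b|)\|v\|\le2\|v\|$ forces $v=0$. By Theorems 3 and 4 and Lemma 4(b), the plant is well posed exactly when $a,b>2$ or $a,b<-2$.

The inverse state matrices $\left[\begin{smallmatrix}s&-1\\1&0\end{smallmatrix}\right]$ have eigenvectors $(\lambda,1)$ with $\lambda+1/\lambda=s$. So no common decoupling exists when $a\ne b$.

For $a=3$ and $b=-3$, every pure $L_M$ is invertible by diagonal dominance. Yet a bounded input with $y\ge0$ satisfies $3\|u\|\le2\|u\|$, so a unit pulse cannot be tracked. The segments in the skeleton are therefore essential.

**Example 2** (Switching Relative Degree). Let $\psi$ be a dead zone with slopes $1,0,1$, and let $a\ne0$. Consider

$$
x_{k+1}^1=\psi(u_k),\qquad x_{k+1}^2=u_k+bx_k^1,\qquad y_k=x_k^2+a\psi(u_k).
$$

Switching depends on the input. The relative degree is $1$ inside the dead zone and $0$ outside. The equation $L_Mv=0$ reduces to

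$$
ap_{k+1}+v_k+bp_{k-1}=0,\qquad p_k=t_kv_k,\quad t_k\in[0,1].
$$

If $|a+b|\ge1$, then $t_k=1/|a+b|$ admits a nonzero constant or alternating solution.

If $|a+b|<1$, multiply by $\omega_kp_k$, where $\omega_k=\lambda^{|k|}$ and $0<\lambda<1$, and sum over $k$. Since $p_kv_k\ge p_k^2$,

$$
\sum_k\omega_kp_k^2\le-\sum_k(a\omega_k+b\omega_{k+1})p_kp_{k+1}
\le\max_\pm|a\lambda^{\pm1/2}+b\lambda^{\mp1/2}|\sum_k\omega_kp_k^2 .
$$

For $\lambda$ near $1$, this gives $p=0$ and hence $v=0$. Lemma 4(b) applies, so the plant is well posed exactly when $|a+b|<1$.

**Example 3** (Beyond Convex Hulls and Small Gain). Let $E=I$ on $\mathbb R^2$, and let

$$
g(z)=(3t+|t|,\;3t-|t|),\qquad t=\max(z^1,z^2).
$$

The cell matrices are $\alpha\nu^T$ with $\alpha\in\{(4,2),(2,4)\}$ and $\nu\in\{(1,0),(0,1)\}$. Adjacent cells share $\alpha$ or $\nu$. So every skeleton matrix has the same form, with $\alpha$ and $\nu$ on the respective segments.

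If $v_{k+1}=\alpha_k\nu_k^Tv_k$, then $|\nu_{k+1}^Tv_{k+1}|\ge2|\nu_k^Tv_k|$. Thus bounded solutions vanish. There is one unstable mode, so the system is well posed by Theorems 3 and 4 and Remark 1.

However, two cell matrices have the average

$$
\frac12\begin{bmatrix}4&0\\2&0\end{bmatrix}+\frac12\begin{bmatrix}0&2\\0&4\end{bmatrix}=\begin{bmatrix}2&1\\1&2\end{bmatrix},
$$

which has eigenvalue $1$. Hence the convex hull is not hyperbolic.

It follows that no Picard map $z\mapsto z-\mathcal H(Tz-w)$, with $\mathcal H$ bounded and linear, is a global contraction in any norm equivalent to $\|\cdot\|$. Its derivatives at constant sequences in these two cells would have norm below $1$, but their average fixes the constant sequence $(1,-1)$. Iteration (9) nevertheless converges globally for large $N$.

**Example 4** (Existence without Uniqueness). Let $E=I$, and let

$$
g(z)=3\big(|z^1|-|z^2|,\;|z^1+z^2|-|z^1-z^2|\big).
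$$

Every cell matrix has determinant $18$. So does every skeleton matrix, because the determinant is affine in rank-one directions. The entries of the first row are bounded by $3$ in magnitude and those of the second row by $6$. Hence $|M_k^{-1}|\le1/2$, and (B2) holds by Theorem 4(b).

By Remark 1, $\Gamma_{\{k\}}=(M^\circ)^{-1}g$, which is an even map, so (B3) fails. Every bounded $w$ has a stable inverse by Theorem 2. By Theorems 3 and 4, some $w$ has more than one.

**Example 5** (A Discontinuity Can Prevent Existence). The scalar inverse

$$
z_{k+1}=\tfrac12z_k+2^{-|k|}\,\mathbf 1[z_k\le0]
$$

satisfies (B2). A bounded solution must obey

$$
z_k=\sum_{j<k}2^{j+1-k}\,2^{-|j|}\,\mathbf 1[z_j\le0].
$$

So $z_k\ge0$, with equality exactly when all earlier samples are positive. If $z_k=0$, then $z_{k-1}>0$, although all samples before $z_{k-1}$ are positive. If no sample is zero, the formula makes every sample zero. Both cases are contradictory, so no bounded solution exists.

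This inverse has decaying forcing and switches only on a stable mode. Theorem 3 of [1] therefore needs a hypothesis that lets the propagation start, for example that the forcing vanishes in all locations before some time.

## VI. Conclusion

For the square PWA systems of Definition 1, well-posed stable inversion is equivalent to continuity, uniform hyperbolicity of the skeleton, and injectivity of a one-step map. The first two conditions suffice for existence. The results allow coupled modes, multiple inputs, input-based switching, and changing relative degree, and they yield a globally convergent algorithm for well-posed systems.

Several questions remain. The necessity proofs use state offsets as well as references, so a system may be invertible for all references with $d=0$ and still violate the conditions. Discontinuous systems are never well posed in the sense of Definition 2, and existence for them is established here only for cascades. Systems with more inputs than outputs are not treated, and no terminating test is given for the failure of (B2).
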